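\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Option prices, the power of tests and Le Cam's distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary}\\
At a fixed maturity a positive arbitrage free market with $d$ assets is a statistical experiment with $m=d+1$ parameters. Basket options, with weights of either sign, are priced by the power of tests. General convex options correspond to arbitrary decision problems. We determine how accurately the first kind of prices controls the second kind for $d\ge2$. If the power functions of two experiments are $\eps$-close, then their Le Cam distance is in the worst case of order $t=\eps^{2/m}$. For fixed $m$ this is exact up to constants. Uniformly in $m$ it is exact up to a fixed power of $2+\log(1/t)$. The proof yields static hedges of convex Lipschitz payoffs on a ball by basket options whose total notional has the optimal order in the hedging error. If one of the experiments is a fixed non-degenerate Black--Scholes model, the exponent improves to $4d/(d^2+4d-1)$, and the exponent for the deltas is half of this value. These two bounds are optimal up to logarithmic factors.

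{\renewcommand{\thefootnote}{}
\footnotetext{AMS subject classification: Primary: 62B15; Secondary: 91G20, 52A27\\
Key words and phrases: statistical experiment, Le Cam distance, power function, basket option, static hedge, Gaussian experiment}}

\section{Introduction}\label{s1}

Let $(X^i_t)_{t\in[0,T]}$, $1\le i\le d$, be positive discounted price processes with $X_0^i=1$ and martingale measure $Q_0$. Janssen and Tietje (2013a, 2013b) attach to this market the \emph{financial experiment} $E=(Q_0,\dots,Q_d)$ given by $dQ_i/dQ_0=X_T^i$. More generally, we admit any $m=d+1$ probability measures on a standard Borel space, with densities $q=(q_0,\dots,q_d)$ for a dominating measure $\lambda$. For a non-empty compact set $A\subset\R^m$ put
\[
 \psi_A(z)=\max_{a\in A}\ip az,\qquad p_E(\psi_A)=\int\psi_A(q)\,d\lambda .
\]
In a financial experiment $p_E(\psi_A)$ is the price of the convex option $\psi_A(1,X^1_T,\dots,X^d_T)$.

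Let $F=(Q_0',\dots,Q_d')$ be a second experiment. The deficiency of $E$ with respect to $F$ is $\inf_P\max_i\frac12\|PQ_i-Q_i'\|$, where $P$ runs through the Markov kernels and $\|\cdot\|$ is the total variation norm. Le Cam's distance $\Delta(E,F)$ is the larger of the two deficiencies. By the randomization criterion of Le Cam (1964), see also Torgersen (1991), Chapter 6, it is the largest difference of normalized option prices:

\begin{proposition}\label{rand}
$\Delta(E,F)$ is the supremum of $|p_E(\psi_A)-p_F(\psi_A)|$ over all probability vectors $(w_0,\dots,w_d)$ and all compact sets $A\subset\prod_i[0,w_i]$.
\end{proposition}

Linear payoffs have the same price in all experiments. Hence for every $A$
\begin{equation}\label{width}
 |p_E(\psi_A)-p_F(\psi_A)|\le 2\Delta(E,F)\sum_{i=0}^d\max_{a\in A}|a_i| .
\end{equation}

Janssen and Tietje (2013b) express the price and the delta of a European call by the power of a test, and they derive approximations of hedging strategies from the convergence of power functions. With several assets the corresponding options are the baskets $\psi_{\{0,a\}}(z)=\ip az^+$, $a\in\R^m$. Indeed,
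\[
 p_E(\psi_{\{0,a\}})=\max_{\Phi}\sum_{i=0}^d a_iE_{Q_i}(\Phi),
\]
where $0\le\Phi\le1$ runs through all tests. This is the support function of the set of power functions $(E_{Q_i}(\Phi))_i$. The Hausdorff distance of these sets in the maximum norm is therefore
\[
 \Delta_2(E,F)=\sup_{\|a\|_1\le1}|p_E(\psi_{\{0,a\}})-p_F(\psi_{\{0,a\}})| .
\]
It is called the testing distance, and $\Delta_2\le\Delta$. The scope of pricing by tests depends on a converse inequality. If two markets agree up to $\eps$ on all tests, how far apart can their other prices and their deltas be?

For one asset $\Delta=\Delta_2$ holds, see Blackwell (1953) and Torgersen (1970). The financial counterpart is the spanning formula of Carr and Madan (1998). For $d\ge2$ Torgersen (1970) proved that both distances define the same topology. Exact spanning by baskets may then require distributions as portfolio weights, see Bossu, Cr\'epey and Nguyen (2024). H\"older estimates are available from neighbouring fields. Bourgain and Lindenstrauss (1988) and Kiderlen (2008) obtained them for the inverse cosine transform by spherical harmonics. Bach's (2017) approximation of Lipschitz functions by ridge functions gives, for fixed $m$, the exponent $2/(m+2)$ up to a logarithm. To our knowledge neither the optimal exponent nor the behaviour for growing $m$ has been determined in the literature.

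We show that the answer is governed by
\[
 \Delta_2(E,F)^{2/m},
\]
up to constants for fixed $m$ and up to a logarithmic factor uniformly in $m$. Section~\ref{s2} contains the precise statement, the upper bounds and the static hedges. Section~\ref{s3} constructs the extremal markets from thin spherical shells and linear codes. Section~\ref{s4} treats the neighbourhood of a fixed non-degenerate Gaussian experiment, which is the limit model in Janssen and Tietje (2013b). There different exponents are optimal for prices and for deltas. Three technical lemmas are proved in the appendix.

Throughout we assume $d\ge2$. Except in Section~\ref{s4}, the letters $C$ and $c$ denote positive \emph{absolute} constants which may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^d$ and $|B|$ for its volume. Matrices carry the operator norm.

\section{Static hedges and the comparison of the two distances}\label{s2}

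Introduce the modulus
\[
 \omega_m(\eps)=\sup\{\Delta(E,F):\ E,F\text{ have $m$ parameters},\ \Delta_2(E,F)\le\eps\}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $m\ge3$ and $0<\eps\le1$
\[
 L^{-C}\,t\ \le\ \omega_m(\eps)\ \le\ L^{C}\,t,\qquad\text{where }t=\eps^{2/m},\quad L=\min\{m,\,2+\log(1/t)\}.
\]
The lower bound already holds for financial experiments whose terminal prices lie in $[1/2,3/2]$.
\end{theorem}

Using $L\le m$ and $L\le2+\log(1/t)$, respectively, we obtain two consequences.

\begin{corollary}
(a) For fixed $m\ge3$ we have $\Delta\le m^C\Delta_2^{2/m}$. No such inequality holds with a larger exponent, whatever the constant.\\
(b) Let $m_n\ge3$ and $0<\eps_n\le1$. The condition $\Delta_2(E_n,F_n)\le\eps_n$ implies $\Delta(E_n,F_n)\to0$ for all sequences of experiments with $m_n$ parameters if and only if $\log(1/\eps_n)/m_n\to\infty$.
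\end{corollary}

The upper bound for fixed $m$ rests on a hedging result. A \emph{portfolio} is a function
\[
 g(x)=\ell(x)+\sum_{j=1}^n c_j(\ip{\theta_j}x-K_j)^+,\qquad \ell\text{ affine},\quad|\theta_j|=1,
\]
and $\sum_j|c_j|$ is its \emph{notional}.

\begin{theorem}\label{hedge}
(a) Let $f:\R^d\to\R$ be convex and $1$-Lipschitz and let $0<\eps\le1$. There is a portfolio $g$ with $|f-g|\le\eps$ on $B$ and notional at most $m^{Cm}\eps^{-(d-1)/2}$.\\
(b) For each $\eps\le(4m+4)^{-3}$ there is such an $f$ for which every portfolio with this accuracy has notional at least $m^{-Cm}\eps^{-(d-1)/2}$.
\end{theorem}

The two theorems are linked by standard measures. Let $S=\{x\in[0,1]^d:\sum x_i\le1\}\subset B$ and $\pi(x)=(1-\sum x_i,x_1,\dots,x_d)$. Let $\mu_E$ be the law of $(q_1,\dots,q_d)/\sum_{j=0}^dq_j$ under $\frac1m\sum_jQ_j$. Then
\begin{equation}\label{standard}
 p_E(\psi_A)=m\int_S\psi_A(\pi(x))\,\mu_E(dx).
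\end{equation}
The barycentre of $\mu_E$ is $(1/m,\dots,1/m)$. Every probability measure $\mu$ on $S$ with this barycentre occurs, namely for $Q_i=m\pi_i\mu$.

\begin{remark}[Power formula for convex options]
Apply Theorem~\ref{hedge} to a multiple of $\psi_A\circ\pi$ and insert the portfolio in \eqref{standard}. The price of $\psi_A$ then becomes, up to a prescribed error, a finite linear combination of powers of tests. The coefficients and the error bound do not depend on the model.
\end{remark}

Let $\mathcal M$ be the space of finite signed measures on $\R^d$ which have compact support and annihilate the affine functions. For $\sigma\in\mathcal M$ put
\[
 D(\sigma)=\sup_{|\theta|=1,\,K\in\R}\Big|\int(\ip\theta x-K)^+\,d\sigma\Big| .
\]
If $\sigma$ is carried by $B$, only $|K|\le1$ matters. Since $\ip a{\pi(x)}=a_0+\sum_i(a_i-a_0)x_i$, formula \eqref{standard} gives
\begin{equation}\label{DD}
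 \tfrac12D(\mu_E-\mu_F)\le\Delta_2(E,F)\le m^{3/2}D(\mu_E-\mu_F).
\end{equation}
Smooth payoffs are handled by Radon inversion, compare Bach (2017) and Ongie et al.\ (2020).

\begin{lemma}\label{radon}
Let $\varphi\in C_c^\infty(\R^d)$ and $\sigma\in\mathcal M$.\\
(a) Suppose that $\varphi$ is supported in $B$ and $|\partial_\theta^j\varphi|\le1$ for $|\theta|=1$, $0\le j\le m+1$. Then for all matrices $P$ and all $y\in\R^d$
\[
 \Big|\int\varphi(P(x-y))\,\sigma(dx)\Big|\le Cm\|P\|D(\sigma).
\]
(b) If $\sigma$ is carried by $B$, then $|\int\varphi\,d\sigma|\le CD(\sigma)\big(\int|\xi|^{d+3}|\hat\varphi(\xi)|^2d\xi\big)^{1/2}$.
\end{lemma}

The proof is given in the appendix. Next we split a convex payoff into smooth pieces by randomizing the underlying decision rule.

Let $f$ be convex and $1$-Lipschitz with $f(0)=0$. Only its values on $B$ matter. We may therefore assume that
\[
 f(x)=\max_{(a_0,a')\in A}\ (a_0+\ip{a'}x),\qquad x\in\R^d,
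\]
for a compact convex set $A\subset\R\times B$. Let $da$ be Lebesgue measure on the affine hull of $A$. For $0<h\le1$ and $x\in\R^d$ let $\E$, Var and Cov refer to the distribution on $A$ with density proportional to $\exp((a_0+\ip{a'}x)/h)$. Define
\[
 g_h(x)=\E(a_0+\ip{a'}x),\qquad V_h(x)=h^{-2}\,\mathrm{Var}(a_0+\ip{a'}x),
\]
\[
 M(x)=h^{-1}I+h^{-2}\,\mathrm{Cov}(a'),\qquad |v|_x^2=\ip{M(x)v}v .
\]
Note that $|v|\le|v|_x$. Part (c) of the next lemma is the self-concordance of log-Laplace transforms, see Bubeck and Eldan (2019). Part (d) is in the spirit of Dudley's (1974) approximation of convex sets.

\begin{lemma}\label{soft}
(a) We have $g_h=g_1+\int_h^1V_s\,ds$ and $0\le f-g_h=\int_0^hV_s\,ds\le2mh$.\\
(b) For $x\in4B$, $|v|_x\le1$ and $0\le j\le m+1$ we have $|\partial_v^jV_h(x)|\le m^{Cm}$. For $h=1$ the same bound holds for $g_1$.\\
(c) If $|y-x|_x\le r\le c$, then $e^{-Cr}|u|_x\le|u|_y\le e^{Cr}|u|_x$ for all $u\in\R^d$.\\
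(d) We have $\int_{3B}(\|M\|\det M)^{1/2}dx\le4^d|B|h^{-m/2}$ and $\int_{3B}\|M\|\,dx\le4^d|B|h^{-1}$.
\end{lemma}

\begin{proof}
(a) Put $U=(f(x)-a_0-\ip{a'}x)/h\ge0$ and let $U$ vanish at $a^*\in A$. Since $(A+a^*)/2\subset A$, we have $\int_Ae^{-U}da\ge2^{-m}\int_Ae^{-U/2}da$. Thus $\E e^{U/2}\le2^m$. Jensen's inequality gives $\E e^{U/(2m)}\le2$ and $f-g_h=h\E U\le2mh$. Differentiation shows $\partial g_h/\partial h=-V_h$.

(b) The variable $Y_v=\ip{a'-\E a'}v/h$ is centred and log-concave, with variance at most $|v|_x^2\le1$. For such variables $\E e^{c|Y_v|}\le2$ holds with an absolute constant $c$, see Borell (1974). Hence $|\E e^{zY_v}-1|\le1/2$ for complex $|z|\le c/4$. Write $\E_zZ=\E(Ze^{zY_v})/\E e^{zY_v}$. For real $z$
\[
 V_h(x+zv)=\E_z(zY_v-U)^2-\big(\E_z(zY_v-U)\big)^2,
\]
and for $h=1$
\[
 g_1(x+zv)=f(x)+z\ip{\E a'}v+\E_z(zY_v-U).
\]
The right hand sides are holomorphic for $|z|\le c/4$. By the Cauchy--Schwarz inequality they are bounded there by $Cm^2$. Cauchy's estimates bound the $j$-th derivatives at $z=0$ by $Cm^2j!(4/c)^j$.

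(c) The derivative of $x\mapsto|u|_x^2$ in direction $v$ is $\E(Y_vY_u^2)$. By the exponential bound in (b) its modulus is at most $C|v|_x|u|_x^2$. Take $v=y-x$. The function $n(s)=|v|_{x+sv}$ satisfies $|n'|\le Cn^2$, so that $n\le2r$ on $[0,1]$ if $c$ is small. Now integrate the derivative of $\log|u|^2_{x+sv}$.

(d) The convex function $\Lambda(x)=h\log\int_A\exp((a_0+\ip{a'}x)/h)\,da$ has gradient $\E a'\in B$, and $hM=I+\nabla^2\Lambda$. The map $x\mapsto x+\nabla\Lambda(x)$ is injective and sends $3B$ into $4B$. Hence $\int_{3B}\det(hM)\,dx\le4^d|B|$. All eigenvalues of $hM$ are at least one, so $\|hM\|\le\det(hM)$. Both claims follow.
\end{proof}

\begin{lemma}\label{local}
If $\sigma\in\mathcal M$ is carried by $2B$, then
\[
 \Big|\int V_h\,d\sigma\Big|\le m^{Cm}h^{-m/2}D(\sigma),\qquad\Big|\int g_1\,d\sigma\Big|\le m^{Cm}D(\sigma).
\]
\end{lemma}

The proof, given in the appendix, applies Lemma~\ref{radon}(a) on the ellipsoids defined by $M$. Since $m/2\ge3/2$, integration over $h$ gives for the same $\sigma$
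\begin{equation}\label{gh}
 \Big|\int g_h\,d\sigma\Big|\le m^{Cm}h^{1-m/2}D(\sigma).
\end{equation}
Take $h=\delta/(2m)$ and use Lemma~\ref{soft}(a). For all convex $1$-Lipschitz $f$, all $\sigma\in\mathcal M$ carried by $B$ and $0<\delta\le1$ we arrive at
\begin{equation}\label{key}
 \Big|\int f\,d\sigma\Big|\le\delta\|\sigma\|+m^{Cm}\delta^{1-m/2}D(\sigma).
\end{equation}
For $\delta>1$ this inequality is trivial.

\begin{proof}[Proof of Theorem \ref{hedge}(a)]
Let $\delta=\eps/2$ and let $N$ be the factor of $D(\sigma)$ in \eqref{key}. The portfolios with notional at most $N$ form a convex subset $\mathcal P$ of $C(B)$. Suppose that the distance of $f$ from $\mathcal P$ exceeds $\delta$. By the Hahn--Banach theorem there is a signed measure $\sigma$ on $B$ with $\|\sigma\|=1$ and
\[
 \int f\,d\sigma>\delta+\sup_{g\in\mathcal P}\int g\,d\sigma .
\]
The supremum is finite, so $\sigma\in\mathcal M$ and the supremum equals $ND(\sigma)$. This contradicts \eqref{key}.
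\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $\Delta_2(E,F)\le\eps$ and let $A\subset\prod[0,w_i]$ be as in Proposition~\ref{rand}. The function $\psi_A\circ\pi$ is convex and $\sqrt d$-Lipschitz. Apply \eqref{key} to $\mu_E-\mu_F$ with $\delta=(m^{Cm}\eps)^{2/m}$. By \eqref{standard} and \eqref{DD} we get $\Delta(E,F)\le m^Ct$. This settles the case $L=m$.

Otherwise $\log(1/t)\le m$ and hence $\eps^{2/(m+6)}\le e^6t$. It is therefore enough to show
\begin{equation}\label{free}
 \Delta(E,F)\le C\eps^{2/(m+6)}.
\end{equation}
We use Fourier smoothing, as Bobkov and G\"otze (2024) do for the Kantorovich distance, but in the geometry of $\ell_1$.

Let $\nu_E$ be the law of $y=(w_iq_i)_{i}/\sum_jw_jq_j\in\R^m$ under $\sum_jw_jQ_j$, and let $\sigma=\nu_E-\nu_F$. This measure lives on the probability vectors and annihilates the affine functions. We have $p_E(\psi_A)-p_F(\psi_A)=\int\psi_{A'}d\sigma$ for some $A'\subset[0,1]^m$, and $|\int\ip ay^+d\sigma|\le\|a\|_\infty\eps$ for all $a$. Let $r=\|\xi\|_\infty$. For $|u|\le r$ the function $e^{iu}$ differs from $-\int_{-r}^re^{iK}(u-K)^+dK$ by an affine function. Since $\sum y_i=1$, it follows that
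\[
 |\hat\sigma(\xi)|\le4\|\xi\|_\infty^2\,\eps .
\]

On the probability vectors $\psi_{A'}$ agrees with $f(y)=\min\{\psi_{A'}(y)^+,(2-\|y\|_1)^+\}$. This function is $1$-Lipschitz for $\|\cdot\|_1$, takes values in $[0,1]$ and satisfies $\int f^2dy\le4^m/m!\le(4e/m)^m$. Let $Z_1,\dots,Z_m$ be independent with density proportional to $(\sin(u/4)/u)^4$, and let $\kappa$ be the density of $(\rho Z_i/m)_i$, $\rho>0$. Then $|f*\kappa-f|\le C\rho$, and $\hat\kappa$ vanishes outside $[-m/\rho,m/\rho]^m$. Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's formula yield
\[
 \Big|\int f*\kappa\,d\sigma\Big|\le4\Big(\frac m\rho\Big)^2\eps\,\Big(\frac m{\pi\rho}\Big)^{m/2}\Big(\frac{4e}m\Big)^{m/2}\le C_0^m\rho^{-m/2-2}\eps
\]
with an absolute constant $C_0\ge1$. For $\rho=C_0^2\eps^{2/(m+6)}$ this is at most $\rho$, and \eqref{free} follows.
\end{proof}

\section{Markets which tests can hardly distinguish}\label{s3}

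Let $\nu,\nu'$ be centred probability measures on $[-2,2]^d$. They define financial experiments $E,F$ with martingale measures $\nu,\nu'$ and terminal prices $X_T^i=1+y_i/4\in[1/2,3/2]$. Put $\sigma=\nu-\nu'$ and let $\sigma^a$ be its image under $y\mapsto\ip ay$. The definition of $\Delta_2$ gives
\begin{equation}\label{up2}
 \Delta_2(E,F)\le\min\Big\{D(\sigma),\ \tfrac32\sup_{a\in\R^d}\|\sigma^a\|\Big\}.
\end{equation}
If $f$ is convex and $\lambda$-Lipschitz in each coordinate, then
\begin{equation}\label{low}
 \Delta(E,F)\ge\frac1{24d\lambda}\Big|\int f\,d\sigma\Big| .
\end{equation}
To see this, write the supporting affine functions of $f-f(0)$ at points of the cube in terms of the prices. Their coefficients satisfy $|a_0|\le8d\lambda$ and $|a_i|\le4\lambda$ for $i\ge1$. Now use \eqref{width}.

Radial oscillations are known to be almost invisible to ridge functions, see for instance Eldan and Shamir (2016). We need a version on a thin shell, with explicit dependence on the dimension. Fix a dimension $b\ge2$, let $k=b+2$ and $0<\eta\le1/2$. For $0\le\alpha\le1/2$ let $R_\alpha$ be the law on $\R^b$ of
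\[
 (1+\eta u)\Theta,\qquad u=\cos^2\big(\pi(j+\alpha)/k\big),
\]
where $\Theta$ is uniform on the unit sphere and $j$ is independent and uniform on $\{0,\dots,k-1\}$. Put $w_\eta(K)=(1+|1-|K||/\eta)^{-2}$.

\begin{lemma}\label{shell}
(a) The moments of $u$ and of $R_\alpha$ of order less than $k$ do not depend on $\alpha$.\\
(b) For $|\theta|=1$ and $K\in\R$
\[
 \Big|\int(\ip\theta y-K)^+d(R_\alpha-R_{\alpha'})\Big|\le C^b\eta^{(b+1)/2}w_\eta(K).
\]
(c) If $b\ge3$, then $\|(R_\alpha-R_{\alpha'})^a\|\le C^b\eta^{(b-3)/2}$ for all $a\in\R^b$.
\end{lemma}

The proof is given in the appendix.

\medskip\noindent(I) \emph{One shell.}
Take $b=d$, so that $k=m+1$. Let $\sigma_\eta$ be the convolution of $R_0-R_{1/2}$ with the uniform law on the ball of radius $\eta/(4k^2)$. It is a difference of two centred probability measures on $2B$, and it annihilates the polynomials of degree at most three. A shift of $K$ by at most $\eta$ changes $w_\eta$ by a factor of at most four. Thus
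\begin{equation}\label{ridge}
 \Big|\int(\ip\theta y-K)^+d\sigma_\eta\Big|\le C^m\eta^{m/2}w_\eta(K).
\end{equation}
Under $R_0$ the value $u=1$ has probability $1/k$. All other values of $u$ under $R_0$ and $R_{1/2}$ are at most $\cos^2(\pi/(2k))\le1-k^{-2}$. With $r_0=1+\eta-\eta/(2k^2)$ we conclude:
\begin{equation}\label{outer}
 \begin{gathered}
 \text{on $\{|y|\ge r_0\}$ the measure $\sigma_\eta$ is positive and rotation invariant,}\\
 \text{has mass $1/k$ and is carried by $\{|y|\ge r_0+\eta/(4k^2)\}$.}
 \end{gathered}
\end{equation}
In particular $\int(|y|-r_0)^+d\sigma_\eta\ge\eta/(4k^3)$. Let $\eta=ct$ with a small absolute constant $c$. Then \eqref{up2} and \eqref{ridge} give $\Delta_2\le\eps$, and \eqref{low} gives
\begin{equation}\label{lowm}
 \omega_m(\eps)\ge m^{-C}t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{hedge}(b)]
Let $\eta=32k^3\eps\le1/2$ and $f(x)=(|x|-r_0/2)^+$. Let $g$ be a portfolio with notional $N$ and $|f-g|\le\eps$ on $B$. Integration against the image of $\sigma_\eta$ under $y\mapsto y/2$ gives $4\eps\le2\eps+NC^m\eta^{m/2}$, which implies the claim.
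\end{proof}

\noindent(II) \emph{Many shells coupled by a code.}
For large $m$ the bound \eqref{lowm} is useless. We then divide the assets into blocks and let a code word select the shell in each block. Cosets of codes were used by Khot and Naor (2006) to obtain lower bounds for transportation metrics.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Put $\ell=2+\log(1/t)$ and $b=\lceil3\ell\rceil\ge6$. In view of \eqref{lowm} it remains to show $\omega_m(\eps)\ge\ell^{-C}t$, and for this we may assume $d\ge16b^2$. We use $n=\lfloor d/b\rfloor\ge16b$ blocks $y_1,\dots,y_n\in\R^b$ and set the remaining coordinates equal to zero. Let $k=b+2$ and $\eta=c_1t$, with a small absolute constant $c_1$ chosen below. Fix a prime $p$ with $(eb)^2\le p\le2(eb)^2\le3^b$.

\emph{The code.} Let $j=\lceil n/b\rceil$. A uniform random word of $\mathbb F_p^n$ has at least $j$ zeros with probability at most $\binom njp^{-j}\le(eb/p)^j\le p^{-j/2}$. Choose $\lfloor j/2\rfloor$ independent uniform words and apply the union bound to their non-trivial linear combinations. This yields a subspace $\mathcal D$ of dimension $\lfloor j/2\rfloor$ whose non-zero words have at most $n/b$ zeros. Let $\mathcal C=\mathcal D^\perp$.

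Put $i=\lfloor n/(8b)\rfloor\ge n/(16b)$. A Hamming ball of radius $i$ has at most $\binom nip^i\le(16ebp)^i\le p^{2i}$ elements, and $2i<\lfloor j/2\rfloor$. So the balls around the words of $\mathcal C$ do not cover $\mathbb F_p^n$. Hence some word $v$ has Hamming distance at least $n/(8b)$ from $\mathcal C$.

For $l\in\mathbb F_p=\{0,\dots,p-1\}$ write $R(l)=R_{l/(2p)}$. Define
\[
 \nu=\frac1{|\mathcal C|}\sum_{z\in\mathcal C+v}R(z_1)\otimes\dots\otimes R(z_n),\qquad
 \nu'=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}R(z_1)\otimes\dots\otimes R(z_n).
\]

\emph{The testing distance is small.} Let $\chi(l)=\exp(2\pi\sqrt{-1}\,l/p)$ and $\tilde R(s)=p^{-1}\sum_l\chi(-sl)R(l)$. Fourier inversion on $\mathbb F_p^n$ gives
\[
 \sigma=\nu-\nu'=\sum_{s\in\mathcal D\setminus\{0\}}\big(\chi(\ip sv)-1\big)\,\tilde R(s_1)\otimes\dots\otimes\tilde R(s_n).
\]
Here $\tilde R(0)$ is a probability measure. For $s\ne0$ we may replace $R(l)$ by $R(l)-R(0)$ in the definition of $\tilde R(s)$. By Lemma~\ref{shell}(c) and $(b-3)/2\ge b/4$, all its one-dimensional projections then have norm at most $(Cc_1^{1/4})^bt^{(b-3)/2}\le1$. The projection of a product measure is the convolution of projections of the factors. Hence \eqref{up2} yields
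\[
 \Delta_2(E,F)\le3p^n\big((Cc_1^{1/4})^bt^{(b-3)/2}\big)^{(1-1/b)n}\le3^{m+1}(Cc_1^{1/4})^{(b-1)n}\,t^{(b-4)n/2}.
\]
From $m-b\le nb\le m$ and $16b^2\le m$ we get $(b-1)n\ge m/2$ and $(b-4)n\ge m(1-5/b)$. Since $\log(1/t)\le b/3$, the last factor is at most $e^mt^{m/2}=e^m\eps$. Thus $\Delta_2(E,F)\le\eps$ if $c_1$ is small enough.

\emph{The Le Cam distance is large.} Under $R_\alpha$ we have $u=(1+\cos\phi)/2$ with $\phi\in[0,\pi]$ congruent to $\pm2\pi\alpha/k$ modulo $2\pi/k$. Angles $\phi,\phi'$ belonging to different letters $l$ therefore differ by at least $\pi/(pk)$. The corresponding values satisfy
\[
 |u-u'|=\sin\frac{\phi+\phi'}2\,\sin\frac{|\phi-\phi'|}2\ge\sin^2\frac{\phi-\phi'}2\ge(pk)^{-2}.
\]
Let $\mathbf u(y)=((|y_i|-1)/\eta)_{i\le n}$, and let $\mathcal U\subset[0,1]^n$ be the finite set of its values on the support of $\nu'$. Consider the payoff
\[
 f(y)=\frac\eta n\max_{\mathbf c\in\mathcal U}\big(2\ip{\mathbf c}{\mathbf u(y)}-|\mathbf c|^2\big)=\frac\eta n\big(|\mathbf u(y)|^2-\mathrm{dist}(\mathbf u(y),\mathcal U)^2\big).
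\]
The first expression shows that $f$ is convex and $2/n$-Lipschitz in each coordinate. By Lemma~\ref{shell}(a) we have $\int|\mathbf u|^2d\sigma=0$. The squared distance vanishes under $\nu'$, and under $\nu$ it is at least $\frac n{8b}(pk)^{-4}$. Since $d\le2nb$, inequality \eqref{low} gives $\Delta(E,F)\ge b^{-C}\eta\ge\ell^{-C}t$.
\end{proof}

\section{Prices and deltas near the Black--Scholes model}\label{s4}

Let $\Sigma$ be a covariance matrix of full rank $d$. Let $G$ be the Gaussian experiment with $Q_0=N(0,\Sigma)$ and $Q_i=N(\Sigma e_i,\Sigma)$. It is the financial experiment of the Black--Scholes model with total covariance $\Sigma$. In this section the constants may depend on $d$ and $\Sigma$.

The price of the option $\psi_A$, as a function of the initial values $s=(s_0,\dots,s_d)$ of the bond and the assets, is
\[
 v_E(s)=\int\psi_A(s_0q_0,\dots,s_dq_d)\,d\lambda .
\]
This function is convex. A \emph{delta} is a subgradient of $v_E$ at $\mathbf 1=(1,\dots,1)$. As in Janssen and Tietje (2013b), the law of the returns is kept fixed when the initial values vary.

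\begin{theorem}\label{gauss}
Let $\beta=4d/(d^2+4d-1)$.\\
(a) Every experiment $E$ satisfies $\Delta(E,G)\le C\Delta_2(E,G)^\beta$. For every compact $A\subset[-1,1]^m$ and every delta $\xi$ of $\psi_A$ in $E$ we have
\[
 |\xi-\nabla v_G(\mathbf 1)|\le C\Delta_2(E,G)^{\beta/2}.
\]
(b) For each sufficiently small $\eps>0$ there are a financial experiment $E$ with $\Delta_2(E,G)\le\eps$ and a compact $A\subset[-1,1]^m$ such that $v_E$ is differentiable at $\mathbf 1$ and
\[
 |v_E(\mathbf 1)-v_G(\mathbf 1)|\ge c\Big(\frac\eps{\log(1/\eps)}\Big)^{\beta},\qquad
 |\nabla v_E(\mathbf 1)-\nabla v_G(\mathbf 1)|\ge c\Big(\frac\eps{\log(1/\eps)}\Big)^{\beta/2}.
\]
In particular, neither exponent in (a) can be increased.
\end{theorem}

\begin{remark}
(a) For two assets the general exponent is $2/3$. Near a Black--Scholes model it is $8/11$, and $4/11$ for the deltas. No regularity of $E$ is required, so discrete approximations are covered.\\
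(b) Only positivity and the mean value one of the variables $X_T^i$ enter. We may therefore replace them by the values $\exp(B_H(t_i)-t_i^{2H}/2)$ of a geometric fractional Brownian motion at times $0<t_1<\dots<t_d$. They form a non-degenerate Gaussian experiment although the process is not a martingale for $H\ne1/2$. The payoffs $\psi_A$ then include discretely monitored Asian and lookback options.
\end{remark}

The measure $\mu_G$ has a bounded density which is positive and continuous in the interior of $S$. Indeed, the vector $(\log(\pi_i/\pi_0))_{i\ge1}$ has a Gaussian mixture distribution, and the Jacobian $\prod_i\pi_i^{-1}$ grows at most exponentially in this vector. Below $\zeta$ is a fixed smooth function with $0\le\zeta\le1$, equal to one on $2B$ and supported in the interior of $3B$.

\begin{proof}[Proof of Theorem \ref{gauss}(a)]
Let $\Delta_2(E,G)\le\eps$ with $0<\eps\le1$, and put $\sigma=\mu_E-\mu_G$. Let $f,g_h,V_h$ be as in Lemma~\ref{soft}. Fix a smooth symmetric probability density $\kappa$ supported in $B$. Put $\kappa_\rho=\rho^{-d}\kappa(\cdot/\rho)$ and $f_\rho=f*\kappa_\rho$ for $0<\rho\le1$.

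Since $D(\sigma*\kappa_\rho)\le D(\sigma)\le2\eps$, inequality \eqref{gh} bounds $|\int g_h*\kappa_\rho\,d\sigma|$ by $Ch^{-(d-1)/2}\eps$. By Lemma~\ref{soft}(b),(d) we have $\int|\nabla(\zeta V_s)|^2dx\le C/s$. Moreover $|\xi|^m|\hat\kappa(\rho\xi)|^2\le C\rho^{-m}$. Lemma~\ref{radon}(b), applied to $(\zeta V_s)*\kappa_\rho$, therefore gives
\[
 \Big|\int V_s*\kappa_\rho\,d\sigma\Big|\le C\rho^{-m/2}s^{-1/2}\eps .
\]
Now use $f=g_h+\int_0^hV_s\,ds$ with $h=\rho^{m/d}$. We obtain
\begin{equation}\label{moll}
 \Big|\int f_\rho\,d\sigma\Big|\le C\big(h^{-(d-1)/2}+\rho^{-m/2}h^{1/2}\big)\eps\le C\rho^{-\gamma}\eps,\qquad\gamma=\frac{d^2-1}{2d}.
\end{equation}

The function $\rho\mapsto\int f(x+\rho y)\kappa(y)\,dy$ is convex and even. For $\rho\le1/2$ this implies
\[
 2f-f_{2\rho}\le2f_\rho-f_{2\rho}\le f\le f_\rho\le f_{2\rho}.
\]
As the density of $\mu_G$ is bounded,
\[
 \int(f_{2\rho}-f)\,d\mu_G\le C\int\zeta\,(f_{2\rho}-f)\,dx=C\int f\,(\zeta*\kappa_{2\rho}-\zeta)\,dx\le C\rho^2 .
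\]
Bound $\int f\,d\mu_E$ from above by means of $f_\rho$ and from below by means of $2f_\rho-f_{2\rho}$, and pass to $\mu_G$ by \eqref{moll}. The result is
\[
 \Big|\int f\,d\sigma\Big|\le C(\rho^2+\rho^{-\gamma}\eps).
\]
Choose $\rho=\eps^{1/(2+\gamma)}/2$ and note that $2/(2+\gamma)=\beta$. Proposition~\ref{rand} and \eqref{standard} give $\Delta(E,G)\le C\eps^\beta$.

For $|s-\mathbf 1|\le1/2$ inequality \eqref{width} now shows $|v_E(s)-v_G(s)|\le C\eps^\beta$. On this ball the second derivatives of $v_G$ are bounded uniformly in $A$, because $v_G(s)/s_0$ depends on $s$ only through a shift of the Gaussian density. For a unit vector $e$ and $0<u\le1/2$ it follows that
\[
 u\ip\xi e\le v_E(\mathbf 1+ue)-v_E(\mathbf 1)\le u\ip{\nabla v_G(\mathbf 1)}e+Cu^2+C\eps^\beta .
\]
The choice $u=\eps^{\beta/2}/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}(b)]
We scatter many small shells in such a way that no hyperplane is nearly tangent to many of them.

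Fix a closed cube in the interior of $S$. For small $J>0$ it contains $n$ disjoint cubes of side $8J$, where $cJ^{-d}\le n\le CJ^{-d}$. Let $z_1,\dots,z_n$ be independent and uniform on the concentric cubes of side $J$. The balls $z_j+3JB$ are disjoint. Put $\eta=J^{d-1}$ and let $\sigma_j$ be the image of $\sigma_\eta$ from Section~\ref{s3} under $y\mapsto z_j+Jy$. The density of $\sigma_\eta$ is at most $C/\eta$ in modulus. Hence, for a small constant $c_0$ and
\[
 \tau=c_0\,\eta J^d\sum_{j=1}^n\sigma_j,
\]
the measure $\mu_G+\tau$ is a probability measure on the interior of $S$ with the same barycentre as $\mu_G$. It equals $\mu_E$ for a financial experiment $E$.

By \eqref{ridge},
\[
 D(\tau)\le C(\eta J^d)\,J\eta^{m/2}\sup_{|\theta|=1,\,|K|\le1}Z(\theta,K),\qquad Z(\theta,K)=\sum_jw_\eta\Big(\frac{K-\ip\theta{z_j}}J\Big).
\]
The summands are independent with values in $[0,1]$. The mean of $Z(\theta,K)$ is at most
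\[
 J^{-d}\int_Bw_\eta\big((K-\ip\theta x)/J\big)\,dx\le CJ^{1-d}\eta=C.
\]
Thus $e^{Z(\theta,K)}$ has mean at most $C$. The function $Z$ is $CJ^{-2d}$-Lipschitz. A union bound over a net with $J^{-C}$ points shows that the $z_j$ can be fixed with $\sup Z\le C\log(1/J)$. By \eqref{DD},
\begin{equation}\label{small}
 \Delta_2(E,G)\le CJ^{(d^2+4d-1)/2}\log(1/J).
\end{equation}

Let $\varphi(y)=\zeta(y)(4+y_1)(|y|^2-r_0^2)$ and
\[
 f(x)=C_1|x|^2+\Big(\sum_jJ^2\varphi\big((x-z_j)/J\big)\Big)^+ .
\]
The second derivatives of the sum are bounded uniformly in $J$. For large $C_1$ the function $f$ is thus a maximum of two convex functions. It is bounded and Lipschitz on $S$, uniformly in $J$. So $cf=\psi_A\circ\pi$ on $S$ for some compact $A\subset[-1,1]^m$. From \eqref{outer} we get
\[
 \int\varphi^+d\sigma_\eta\ge c\eta,\qquad\int\nabla\varphi^+\,d\sigma_\eta=c_\eta e_1\quad\text{with }c_\eta\ge\frac2{dk}.
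\]
Since $\tau$ annihilates $|x|^2$, the first relation gives $v_E(\mathbf 1)-v_G(\mathbf 1)\ge c\eta^2J^2=cJ^{2d}$.

As $\mu_E$ has a density, $v_E$ is differentiable at $\mathbf 1$. By homogeneity, $\partial\psi_A/\partial z_1$ at $\pi(x)$ equals $c(f(x)+\ip{e_1-x}{\nabla f(x)})$ for almost all $x\in S$. Therefore
\[
 \frac{\partial(v_E-v_G)}{\partial s_1}(\mathbf 1)=cm\int x_1\big(f(x)+\ip{e_1-x}{\nabla f(x)}\big)\,\tau(dx).
\]
The term $C_1|x|^2$ contributes a cubic polynomial, which $\tau$ annihilates. The integral of the rest against $\sigma_j$ is $Jc_\eta z_{j1}(1-z_{j1})+O(J^2)\ge cJ$. Hence the deltas differ by at least $c\eta J=cJ^d$. Finally choose $J$ such that the right hand side of \eqref{small} equals $\eps$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{radon}]
Fourier inversion in polar coordinates gives $\varphi(x)=\int_{|\theta|=1}u_\theta(\ip\theta x)\,d\theta$ with
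\[
 u_\theta(s)=\frac1{2(2\pi)^d}\int_\R|r|^{d-1}\hat\varphi(r\theta)e^{irs}\,dr .
\]
If $\sigma$ is carried by $RB$, Taylor's formula with integral remainder shows
\[
 \Big|\int u_\theta(\ip\theta x)\,d\sigma\Big|\le D(\sigma)\int_{-R}^R|u_\theta''(K)|\,dK .
\]
The volume of $B$ and the area of its boundary are bounded by absolute constants. For $R=1$ the Cauchy--Schwarz inequality and Plancherel's formula now give (b).

The image of $\sigma$ under $x\mapsto P(x-y)$ lies in $\mathcal M$, and its $D$-value is at most $\|P\|D(\sigma)$. In (a) we may thus assume $P=I$ and $y=0$. Integration by parts in direction $\theta$ bounds $\hat\varphi(r\theta)$ and its derivative in $r$ by $Cm\min(1,|r|^{-d-2})$. Hence $|r|^{d+1}\hat\varphi(r\theta)$ and its derivative have $L_2$-norm at most $Cm$. By Plancherel's formula
\[
 \int_\R|u_\theta''|\,ds\le C\Big(\int_\R(1+s^2)|u_\theta''|^2ds\Big)^{1/2}\le Cm.\qedhere
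\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
We use a partition of unity for a slowly varying metric, compare H\"ormander (1983), Section 1.4. We take a continuous one in order to control the dependence on $m$.

By Lemma~\ref{soft}(c) there is $r=c/m\le1/2$ with the following property. If $|y-x|_x\le r$, then the norms $|\cdot|_x$ and $|\cdot|_y$ agree within a factor $e^{1/m}$, and hence $(\det M(x))^{1/2}$ and $(\det M(y))^{1/2}$ agree within a factor $e$.

Choose a smooth function $0\le\chi\le1$, supported in $B$ and equal to one on $(1-1/m)B$, with $|\partial_\theta^j\chi|\le m^{Cj}$ for $|\theta|=1$ and $j\le m+1$. To obtain it, convolve the indicator of $(1-\frac1{2m})B$ with $m+1$ copies of a smooth product density which is supported in the ball of radius $1/(2m(m+1))$ and whose gradient has $L_1$-norm at most $m^C$. Put
\[
 \chi_y(x)=\chi\big(r^{-1}M(y)^{1/2}(x-y)\big),\qquad\nu(dy)=\frac{(\det M(y))^{1/2}}{r^d|B|}\,dy,\qquad W(x)=\int\chi_y(x)\,\nu(dy).
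\]

Fix $x$. If $x$ lies in the support of $\chi_y$, then $|x-y|_y\le r$ and $|x-y|_x\le e^{1/m}r$. These $y$ have $\nu$-measure at most $e^2$. If $|x-y|_x\le e^{-1/m}(1-1/m)r$, then $\chi_y(x)=1$. These $y$ have $\nu$-measure at least $e^{-3}$. Thus $W\ge e^{-3}$, and $|\partial_v^jW(x)|\le m^{Cj}$ for $|v|_x\le1$ and $1\le j\le m+1$. Induction with
\[
 \partial_v^j(1/W)=-\frac1W\sum_{i=1}^j\binom ji\,\partial_v^iW\;\partial_v^{j-i}(1/W)
\]
gives $|\partial_v^j(1/W)|\le e^3(2e^3(m+1)m^C)^j\le m^{Cm}$.

Let $u=V_h$, or let $u=g_1$ and $h=1$. On $2B$ we have
\[
 u=\int_{3B}\frac{u\chi_y}W\,\nu(dy).
\]
For $y\in3B$ the function $z\mapsto(u\chi_y/W)(y+rM(y)^{-1/2}z)$ is supported in $B$. By Lemma~\ref{soft}(b) and Leibniz' rule its directional derivatives up to order $m+1$ are bounded by $m^{Cm}$. Lemma~\ref{radon}(a) gives
\[
 \Big|\int\frac{u\chi_y}W\,d\sigma\Big|\le m^{Cm}\|M(y)\|^{1/2}D(\sigma).
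\]
Integrate with respect to $\nu$ and use Lemma~\ref{soft}(d) together with $r^{-d}\le m^{Cm}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shell}]
The power $u^i$ is a trigonometric polynomial of degree $i$ in $2\pi(j+\alpha)/k$. For $i<k$ its average over $j$ is its constant term. This proves (a).

Put $s=(b+1)/2$. By symmetry and put-call parity we may assume $K\ge0$. Let $\Gamma_2(r)$ be the density of $\ip\theta{r\Theta}$ at $K$, and let $\Gamma_0(r)$ be the mean of $(\ip\theta{r\Theta}-K)^+$. Both vanish for $r<K$. For $r>K$ we have, with a normalizing constant $c_b\le\sqrt b$,
\begin{align*}
 \Gamma_2(r)&=c_br^{2-b}(r-K)^{s-2}(r+K)^{s-2},\\
 \Gamma_0(r)&=c_br^{2-b}(r-K)^s\int_0^1(1-v)v^{s-2}\big((2-v)r+vK\big)^{s-2}dv .
\end{align*}
These expressions are holomorphic for $\mathrm{Re}\,r>K$. If $r\in[1,3/2]$ and $r>K$, then $|\Gamma_i|\le C^b(r-K)^{s-i}$ on the disc of radius $(r-K)/2$ around $r$. Cauchy's estimate gives $|\Gamma_i^{(k)}(r)|/k!\le C^b(r-K)^{s-i-k}$.

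Let $i=0$, or let $i=2$ and $b\ge3$, so that $s\ge i$. We claim that the means of $\Gamma_i(1+\eta u)$ for $\alpha$ and $\alpha'$ differ by at most $C^b\eta^{s-i}w_\eta(K)$. For $K>1+\eta$ both vanish. For $|K-1|\le\eta$ each of them is at most $C^b\eta^{s-i}$. For $K<1-\eta$ expand $\Gamma_i$ at $r=1$. By (a) the Taylor polynomial of degree $k-1$ cancels, and the remainder is at most
\[
 C^b\eta^k(1-K)^{s-i-k}=C^b\eta^{s-i}\Big(\frac\eta{1-K}\Big)^{k-s+i}.
\]
Since $k-s\ge2$, the claim follows. The case $i=0$ is (b). Integration over $K$ in the case $i=2$ gives (c).
\end{proof}

\end{document}
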